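\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{cond}{Condition}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tmax}{\theta_{\max}}
\newcommand{\tmin}{\theta_{\min}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{A Short Analysis of Tensor-SCORE via Graph Comparison and Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
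\maketitle

\begin{abstract}
Tensor-SCORE, due to Ke, Shi and Xia, clusters the nodes of a degree-corrected hypergraph block model by a regularized tensor power iteration. The original proof of its error bound rests on a long entropy computation for sparse random tensors. We replace that computation by a comparison with the projected graph, and we show that the iteration is a contraction. The only concentration inequality we quote is Bernstein's, and the conclusion is stronger: no node is misclustered.

Our statement has two hypotheses that the printed one lacks. The first concerns the initial estimate and is automatic when the number of communities is bounded. We show that the printed theorem is false without it. The second is a weaker form of a signal-to-noise condition that the original proof uses but does not list. It follows from the printed assumptions for graphs, and whenever the largest degree parameter is of the order of the average. We do not settle whether it can be dropped in general.
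\end{abstract}

\section{Introduction}

Coauthorship, cosponsorship and many other relations join several people at once. Such data form a hypergraph, and a basic task is to recover the communities of its nodes. Ke, Shi and Xia \cite{KSX} proposed Tensor-SCORE for this task. It estimates the principal subspace of the adjacency tensor by a power iteration in which long rows are shortened at every step (reg-HOOI). It then cancels the degree effects by the eigenvector ratios of Jin \cite{Jin} and applies $k$-means. Their main result, \cite[Theorem 1]{KSX}, bounds the number of misclustered nodes.

The difficulty is sparsity. For hyperedges of size $m\ge3$ and polylogarithmic degrees, the operator norm of the signal tends to zero, while one hyperedge already gives the noise a norm of constant order. The noise must therefore be tested against vectors with small entries in $m-2$ of the modes. In \cite{KSX} this is done by symmetrization, a dyadic discretization of all modes, and entropy estimates in two sparsity regimes.

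Our main idea is to reduce this step to a fact about one graph. By convexity, the vectors with small entries may be taken to be multiples of sign vectors. Contracting the noise with sign vectors gives a signed graph. Its light part is handled by Bernstein's inequality and a union bound. Its heavy part is dominated by the ordinary projected graph, which is the same for all choices of signs. The resulting bound makes one step of reg-HOOI a contraction. Comparing the iterates with the fixed point obtained by removing the noise at one node then controls every row of the output.

\subsection{Related works}

The incoherent tensor norm used in \cite{KSX} comes from Yuan and Zhang \cite{YZ}, and the row truncation from \cite{KMO}. Jing, Li, Lyu and Xia \cite{JLLX} carry the same analysis to multilayer networks. We know of no other proof of the theorem. The unrestricted operator norm of sparse tensors is now well understood \cite{ZZ1,LP,ZZ2}, but it is too large here, for the reason just given.

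Most of our tools are borrowed. The split into light and heavy pairs, with signs discarded on the heavy ones, is due to Kahn and Szemer\'edi \cite{FKS}; see also \cite{FO,ZZ1,LP}. We avoid its usual case analysis by cutting the heavy pairs into rectangles, at the price of a logarithm. To pass from sign vectors to matrices we use the little Grothendieck inequality \cite{Pisier}, with the Gaussian argument of Rietz \cite{Rietz}. Gu\'edon and Vershynin \cite{GV} used Grothendieck's inequality for sparse community detection.

The leave-one-out method was developed for power iterations and eigenvectors in \cite{ZB,AFWZ}. The works closest to our use of it are Agterberg and Zhang \cite{AZ}, on HOOI with sub-Gaussian noise, and Deng, Xu and Ying \cite{DXY}, on exact recovery by a matrix method in degree-corrected hypergraphs. Wang et al.\ \cite{WPWWS} prove exact recovery for a different tensor power method in the symmetric block model. From \cite{KSX} we keep the formula for the population factor, the splitting of the diagonal by pairs of modes, and the use of Bernstein's inequality at the true factor. These steps are proved again here, and no result of \cite{KSX} is assumed.

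\subsection{Our contributions}

\begin{itemize}
\item We prove the required tensor concentration in under a page, with fewer logarithms (Theorem~\ref{thm:conc}).
\item We deduce exact recovery, which implies both error bounds of \cite[Theorem 1]{KSX} (Theorem~\ref{thm:main}). This includes a proof of the bound on the leading singular vector, which \cite{KSX} assert without details. With equal degrees and fixed block parameters, we need average degree $\gg\log^2n$, as their statement promises. Their proof needs order $\log^{m+4}n$.
\item We give a counterexample to the printed statement. A second example shows that the printed assumptions do not imply the contraction used in its proof (Section~\ref{sec:examples}).
\end{itemize}
Section~\ref{sec:background} fixes notation and Section~\ref{sec:method} recalls the model and the method. Section~\ref{sec:theory} states the results, Section~\ref{sec:examples} gives the examples, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendix and do not depend on the examples.

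\section{Some background on tensors and perturbation bounds}\label{sec:background}

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_k$ for the $k$-th singular value. For an $m$-way tensor $\cT$ of dimension $n$ and matrices $X_2,\dots,X_m$ with $n$ rows, let $\cT[X_2,\dots,X_m]$ be the matrix whose $i$-th row is
\[
\sum_{i_2,\dots,i_m}\cT(i,i_2,\dots,i_m)\,X_2(i_2,:)\otimes\cdots\otimes X_m(i_m,:).
\]
This is the mode-1 matricization of $\cT\times_2X_2^\top\cdots\times_mX_m^\top$. Put $\cT[X]=\cT[X,\dots,X]$, and let $O^\otimes$ be the $(m-1)$-fold Kronecker power of $O$. Then $\cT[XO]=\cT[X]O^\otimes$.

A \emph{factor matrix} is an $n\times K$ matrix with orthonormal columns. We compare column spaces in the metric
\[
\dist(U,V)=\|UU^\top-VV^\top\|_F=\sqrt2\,\|(I-UU^\top)V\|_F .
\]
There is always an orthogonal $O$ with $\|U-VO\|_F\le\dist(U,V)$. Besides elementary linear algebra, we use three standard results.

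\medskip\noindent\textbf{Bernstein's inequality} \cite[Theorem 1.6]{Tropp}. Let $A_e$ be independent Bernoulli variables with means $p_e$. Let $Y_e$ be fixed $r_1\times r_2$ matrices with $\|Y_e\|\le b$, $\|\sum p_eY_eY_e^\top\|\le v$ and $\|\sum p_eY_e^\top Y_e\|\le v$. For $x>0$, except with probability $(r_1+r_2)e^{-x}$,
\[
\Bigl\|\sum_e(A_e-p_e)Y_e\Bigr\|\le C(\sqrt{vx}+bx).
\]
Unless we say otherwise, $x$ is a multiple of $\log n$ that makes this probability at most $n^{-4}$.

\medskip\noindent\textbf{Wedin's theorem} \cite[Theorem V.4.1]{SS}. If $V,V'$ hold the first $K$ left singular vectors of $B,B'$, and $g=\sigma_K(B')-\sigma_{K+1}(B)>0$, then $\dist(V,V')\le2\|B'-B\|_F/g$.

\medskip\noindent\textbf{The Davis--Kahan theorem} \cite[Corollary 1]{YWS}. If $S,S'$ are symmetric and the two largest eigenvalues of $S$ differ by $g>0$, then their leading unit eigenvectors, suitably signed, differ by at most $3\|S'-S\|/g$.

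\section{The model and the method}\label{sec:method}

\subsection{The hDCBM}

In the hypergraph degree-corrected block model (hDCBM), the nodes $1,\dots,n$ are divided into communities $\cV_1,\dots,\cV_K$, where $K\ge2$. Node $i$ has a degree parameter $\theta_i>0$. Given a nonnegative symmetric tensor $\cP$ with $\cP(k,\dots,k)=1$, set
\[
\Q(i_1,\dots,i_m)=\cP(k_1,\dots,k_m)\,\theta_{i_1}\cdots\theta_{i_m}\qquad(i_l\in\cV_{k_l}).
\]
Each set $e=\{i_1,\dots,i_m\}$ of $m$ distinct nodes is a hyperedge independently with probability $p_e=\Q(i_1,\dots,i_m)$, and $A_e$ is its indicator. The symmetric adjacency tensor is
\[
\A=\Q+\E,\qquad \E=\W-\D,\qquad \W=\A-\EE\A,
\]
where $\D$ keeps the entries of $\Q$ that have a repeated index.

Put $a_i=\theta_i/\|\theta\|$ and $d_k=(\sum_{i\in\cV_k}a_i^2)^{1/2}$. Let $G$ be the $K\times K^{m-1}$ matrix with entries $\cP(k_1,\dots,k_m)d_{k_1}\cdots d_{k_m}$. Its singular values are $\kappa_1\ge\dots\ge\kappa_K$, with left singular vectors $u_1,\dots,u_K$. Define the factor matrix $\Xi$ by $\Xi(i,k)=(a_i/d_k)1\{i\in\cV_k\}$. Substituting the definitions gives
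\begin{equation}\label{eq:signal}
\Q[X]=\|\theta\|^m\,\Xi\,G\,(\Xi^\top X)^\otimes=\Q[\Xi](\Xi^\top X)^\otimes .
\end{equation}
So the matricization $\Q[I_n]$ has singular values $\lambda_k=\kappa_k\|\theta\|^m$ and left singular vectors $\Xi u_k$. In particular $\Xi$ spans the same space as the population factor of \cite{KSX}. We abbreviate $\lambda=\lambda_K$.

\subsection{Tensor-SCORE}

For a factor matrix $V$, let $\widetilde V$ be obtained by shortening to length $\delta$ every row that is longer than $\delta$. Let $\Reg(V)$ hold the $K$ left singular vectors of $\widetilde V$. Define
\[
\Phi_\E(V)=\text{the first $K$ left singular vectors of }(\Q+\E)[\Reg(V)] .
\]
Starting from a factor matrix $V_0$, the method of \cite{KSX} has three steps.
\begin{enumerate}
\item Iterate $V_{t+1}=\Phi_\E(V_t)$, and put $\hat\Xi=[\hat\xi_1,\dots,\hat\xi_K]=V_{t_{\max}}$.
\item Form $\hat r_i=(\hat\xi_2(i),\dots,\hat\xi_K(i))/\hat\xi_1(i)$, shortened to length $T$ if it is longer.
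\item Partition the nodes by minimizing the $k$-means objective of $\hat r_1,\dots,\hat r_n$ with $K$ centers.
\end{enumerate}
The error $\mathcal L$ is the number of mislabeled nodes, minimized over permutations of the labels.

\section{Statistical guarantees}\label{sec:theory}

The order $m\ge2$ is fixed, and all other parameters may depend on $n$. Let $\tmax$, $\tmin$ and $\bar\theta$ be the largest, smallest and average degree parameters. Define
\[
N=\sqrt{K^{m-2}\tmax^{m-1}\|\theta\|_1\log n}+\Bigl(\frac{\sqrt K\tmax}{\|\theta\|}\Bigr)^{m-1}\log n+K\tmax^2\|\theta\|^{m-2},
\]
and $err_n=N/(\sqrt n\,\tmin\|\theta\|^{m-1})$. The assumptions of \cite[Theorem 1]{KSX} on the model are
\begin{gather}
\max_k|\cV_k|\le C\min_k|\cV_k|,\qquad \max_kd_k\le C\min_kd_k,\label{c1}\\
\|\cP\|_{\max}\le C,\qquad \min\{\kappa_1-\kappa_2,\kappa_K\}\ge\gamma_n>0,\label{c2}\\
0<\max_ku_1(k)\le C\min_ku_1(k),\label{c3}\\
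K\gamma_n^{-2}err_n^2\log n\to0.\label{c4}
\end{gather}
As in that theorem, $T=\sqrt{K\log n}$ and $\delta=C_0\sqrt K\tmax/\|\theta\|$ for a large constant $C_0$. By \eqref{c1}, $d_k\asymp K^{-1/2}$ and $\|\Xi(i,:)\|\asymp\sqrt Ka_i$. We take $C_0$ large enough that every row of $\Xi$ has length at most $\delta/2$.

Throughout, $n$ is large, and $\lesssim$ hides constants that depend only on $m$, $C$ and $C_0$. All $o(\cdot)$ bounds are deterministic, and uniform over nodes, iterations and initial estimates.

\begin{cond}[Initialization]\label{cond:init}
The factor matrix $V=V_0$ satisfies
\begin{itemize}
\item[(a)] $\|VV^\top-\Xi\Xi^\top\|\le1/4$;
\item[(b)] $\|\Xi_S\|\le1/4$, where $\Xi_S$ consists of the rows of $\Xi$ indexed by $S=\{i:\|V(i,:)\|>\delta\}$.
\end{itemize}
Any factor matrix with these two properties is called admissible.
\end{cond}

\begin{cond}[Contraction]\label{cond:snr}
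Either $m=2$, or $\sqrt K\,\delta^{m-2}\sqrt{n\tmax^2\|\theta\|_1^{m-2}}\,\log n=o(\lambda)$.
\end{cond}

\subsection{Clustering error of Tensor-SCORE}

\begin{theorem}[Error of Tensor-SCORE]\label{thm:main}
Assume \eqref{c1}--\eqref{c4} and Condition~\ref{cond:snr}. With probability at least $1-n^{-2}$, for all admissible $V_0$ and all $t_{\max}\ge m\log(n\tmax/\|\theta\|)$ simultaneously, $\mathcal L=0$. In particular,
\[
\mathcal L\le Cn\gamma_n^{-2}err_n^2\qquad\text{and}\qquad
\mathcal L=n\cdot O\Bigl(\frac{K^{m-2}\log n}{\gamma_n^2n^{m-1}\bar\theta^m}\Bigr).
\]
\end{theorem}

The two displayed bounds are the conclusions of \cite[Theorem 1]{KSX}. The initial estimate may depend on the data in any way. Conditions~\ref{cond:init}(b) and~\ref{cond:snr} are not in the printed statement, so we comment on each.

\begin{enumerate}
\item \emph{Condition~\ref{cond:init}(b) cannot be omitted.} Section~\ref{subsec:counter} shows that the printed theorem fails without it when $K\to\infty$. The condition says that, in every community, the rows shortened in the first step carry at most $1/16$ of $\sum\theta_i^2$. It is void if no row of $V_0$ is longer than $\delta$.

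Suppose $\delta\ge(1+r)\max_i\|\Xi(i,:)\|$. For $i\in S$ and orthogonal $O$, row $i$ of $V-\Xi O$ has length at least $r\|\Xi(i,:)\|$. Hence
\begin{equation}\label{eq:S}
\|\Xi_S\|_F\le\dist(V,\Xi)/r .
\end{equation}
So (b) is automatic, for large $C_0$, whenever $\dist(V_0,\Xi)$ is bounded. This includes every model with bounded $K$.

\item \emph{The original proof uses a stronger form of Condition~\ref{cond:snr}.} That proof begins by applying \cite[Theorem 4]{KSX}, whose hypothesis includes
\[
\lambda\gtrsim K^{m/2}\,\delta^{m-2}\sqrt{n\tmax^2\|\theta\|_1^{m-2}}\,(\log n)^{(m+4)/2}.
\]
This is not checked there, and it does not follow from \eqref{c1}--\eqref{c4}. It implies Condition~\ref{cond:snr}.

\item \emph{Condition~\ref{cond:snr} follows from \eqref{c4} when $(\tmax/\bar\theta)^{m-1}\lesssim(\bar\theta/\tmin)^2$.} This covers $\tmax\lesssim\bar\theta$, and so the whole setting $\tmax\asymp\tmin$ of the second bound in \cite{KSX}. To see it, use $\|\theta\|^2\ge\bar\theta\|\theta\|_1=n\bar\theta^2$. The square of the left side of Condition~\ref{cond:snr} is then $\lesssim(\tmax/\bar\theta)^{m-1}KN^2\log n$, while \eqref{c4} gives $KN^2\log n=o(\lambda^2\tmin^2/\bar\theta^2)$.
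\end{enumerate}

\subsection{Accuracy of reg-HOOI}

Theorem~\ref{thm:main} follows quickly from a description of the estimated factor matrix.

\begin{theorem}[Row-wise accuracy]\label{thm:hooi}
Under the assumptions of Theorem~\ref{thm:main}, with probability at least $1-n^{-2}$, the following holds for all $V_0$ and $t_{\max}$ as there. After a choice of sign for $\hat\xi_1$, we have $\hat\Xi=\Xi O+F$ for a $K\times K$ matrix $O$, where
\[
\|F\|\lesssim\frac N\lambda,\qquad \|F(i,:)\|=o(a_i)\ \text{ for all }i,\qquad \|O(:,1)-u_1\|\lesssim\frac{N}{\gamma_n\|\theta\|^m}.
\]
\end{theorem}

The probabilistic core is the next inequality, which needs no block structure.

\begin{theorem}[Concentration]\label{thm:conc}
Consider an $m$-uniform hypergraph with independent hyperedges. Suppose $\sum_{e\ni i,j}p_e\le q$ for all $i\ne j$, where $nq\ge\log n$. With probability $1-O(n^{-4})$, for all $\rho>0$, all matrices $H$, and all matrices $X_3,\dots,X_m$ whose rows have length at most $\rho$,
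\[
\|\W[H,X_3,\dots,X_m]\|_F\le C_m\,\rho^{m-2}\sqrt{nq}\,(\log n)\,\|H\|_F .
\]
\end{theorem}

Take single columns and $q=\|\cP\|_{\max}\tmax^2\|\theta\|_1^{m-2}$. This bounds the $\delta$-incoherent norm of $\W$ by $C_m\delta^{m-2}\sqrt{nq}\log n$. The threshold in \cite[Theorem 5]{KSX} has $(\log n)^{(m+8)/2}$ in place of $\log n$.

\section{Two examples}\label{sec:examples}

In this section $\psi_1,\dots,\psi_K$ are the columns of $\Xi$.

\subsection{The printed theorem fails for growing $K$}\label{subsec:counter}

Fix any $C_0\ge2$ and a small $\varepsilon>0$ with $\varepsilon^{-2}$ an integer. Let $K\to\infty$ through even values. Take $m=2$, $\theta_i=1$, and communities of size $n_0=\varepsilon^{-2}2^K$. Put $h=n_0^{-1/2}$, so that $\delta=C_0h$. Let $\cP(k,l)=0$ if $\{k,l\}$ is one of $\{1,2\},\{3,4\},\dots$, and $\cP(k,l)=1$ otherwise.

The eigenvalues of $\cP$ are $K-1$, with a constant eigenvector, and $\pm1$. So \eqref{c1}--\eqref{c4} hold with $\gamma_n=1/K$ and $err_n^2\asymp(\log n)/n$, and the printed bound is $\mathcal L=O(K^2\log n)$. The graph is deterministic, with $\A=\Q-I$. We construct $V_0$ with $\|V_0V_0^\top-\Xi\Xi^\top\|\le3\varepsilon$ for which $\mathcal L\ge n/K$.

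\emph{The initial estimate.} For $j=1,2$, split $\cV_j=S_j\cup S_j'$ with $|S_j'|=\varepsilon^2n_0$, and put $S=S_1\cup S_2$. Since $2^K$ divides $|S_j|$, there are orthonormal vectors $g_3,\dots,g_K$ supported on $S$, with entries $\pm|S|^{-1/2}$ and with zero sum on each $S_j$. Let $z$ equal $h$ on one half of $\cV_3$, $-h$ on the other half, and $0$ elsewhere. For $c\in[0,1]$, let $V_0$ consist of the following orthogonal vectors, normalized:
\[
f_1=\tfrac h{\sqrt2}\bigl(\one_{S_1}-\one_{S_2}-c\one_{S_1'}+c\one_{S_2'}\bigr)+\varepsilon z,\qquad
f_2=\tfrac{\psi_1+\psi_2}{\sqrt2},\qquad f_k=\psi_k+\varepsilon g_k\quad(k\ge3).
\]
They differ from $(\psi_1-\psi_2)/\sqrt2,f_2,\psi_3,\dots,\psi_K$ by mutually orthogonal vectors of length at most $\sqrt5\varepsilon$. This gives the claimed accuracy.

\emph{The first truncation.} Rows outside $S$ are shorter than $2h$. Rows in $S$ have a common length of at least $\varepsilon h\sqrt{(K-2)/2}$. They are therefore multiplied by a common factor $\alpha(c)=o(1)$, which is continuous in $c$. By the intermediate value theorem we can choose $c=o(1)$ with $c\varepsilon^2=\alpha(c)(1-\varepsilon^2)$. The truncated $f_1$ then sums to zero on every community. So its normalization $w$ is orthogonal to $\Xi$, and $w-z$ has entries $o(h)$.

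Let $\mathcal S=\spn(f_2,\psi_3,\dots,\psi_K)$. The projection of the truncated $f_2$ on $\spn\Xi$ is $(\alpha(1-\varepsilon^2)+\varepsilon^2)f_2$, and the truncated $f_k$ is $\psi_k+\alpha\varepsilon g_k$. Hence
\[
\spn\Reg(V_0)=\spn(w)\oplus\{x+Lx:x\in\mathcal S\}
\]
for a linear map $L:\mathcal S\to(\spn\Xi)^\perp$ with $\|L\|=O(1)$.

\emph{The iteration.} The matrix $\A$ equals $-I$ on $(\spn\Xi)^\perp$. It preserves $\mathcal S$, where its eigenvalues are $(K-1)n_0-1$ and $\pm n_0-1$. Each multiplication by $\A$ thus keeps $\spn(w)$ and divides $\|L\|$ by at least $n_0-1$. Put $Y=[w,f_2,\psi_3,\dots,\psi_K]$, whose rows have length at most $(\sqrt2+o(1))h$. By induction, for all $t\ge1$ we have $\|V_t-YO_t\|=O(h^2)$ with $O_t$ orthogonal, and no further row is shortened. For $t_{\max}\ge2$, the Davis--Kahan theorem puts $\pm\hat\xi_1$ within $O(h^2)=o(n^{-1/2})$ of the constant unit vector.

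Up to a rotation, then, $(1,\hat r_i)=\sqrt n\,Y(i,:)+o(\sqrt K)$. These points form $K$ groups of radius $o(\sqrt K)$ at mutual distance $\gtrsim\sqrt K$. The groups are $\cV_1\cup\cV_2$, the two halves of $\cV_3$, and $\cV_4,\dots,\cV_K$. By Lemma~\ref{lem:kmeans}, $k$-means returns exactly these groups. Hence $\mathcal L\ge n/K$.

\subsection{One hub can destroy the contraction}\label{subsec:hub}

Take $m=3$ and two communities of equal size. Let $\cP(k,k,k)=1$, and let all other entries be $1/2$. Put $\theta_1=n^{0.2}\vartheta$ and $\theta_i=\vartheta$ for $i\ge2$, where $\vartheta^3=n^{-1.55}$. Then $\gamma_n\asymp1$, $\lambda_1\asymp\lambda\asymp n^{-0.05}$, $\delta\asymp n^{-0.3}$ and $err_n\asymp n^{-0.025}\sqrt{\log n}$. So \eqref{c1}--\eqref{c4} hold, but Condition~\ref{cond:snr} does not. The statements below hold with probability tending to one.

The pairs that form a hyperedge with node $1$ make up a random graph with $\asymp n^{0.65}$ edges. The expected number of intersecting pairs of edges is $O(n^{0.3})$, so this graph contains a matching of $\lfloor n^{0.58}\rfloor$ edges. Let $I$ be the node set of the matching, put $y=\Xi u_1+(\delta/4)\one_I$, and let $V_0$ be an orthonormal basis of $\spn(y,\Xi u_2)$. Then $\dist(V_0,\Xi)\to0$ and no row of $V_0$ is longer than $\delta$.

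As $y\ge0$, the first row of $\A[y]$ shows that $\|\A[V_0]\|\gtrsim n^{0.58}\delta^2\asymp n^{-0.02}$. On the other hand, Bernstein's inequality with $b\lesssim\delta$ and $v\lesssim\tmax^2\|\theta\|_1\asymp n^{-0.15}$ gives
\[
\|\Xi^\top\A[V_0]\|\lesssim\max_k\|\A[I_n,\psi_k]\|\lesssim\lambda_1+\sqrt{v\log n}+\delta\log n\lesssim n^{-0.05}.
\]
So the first column of $V_1$ is asymptotically orthogonal to $\Xi$. One step takes the subspace error from $o(1)$ to $1-o(1)$. This refutes the contraction under the printed assumptions alone. It does not show that the final clustering is wrong.

\section{Conclusion}\label{sec:conclusion}

The analysis of Tensor-SCORE needs no entropy theory for sparse tensors. A comparison with the projected graph makes the iteration a contraction, and exact recovery follows. Once the initialization condition is repaired, the only part of the printed statement that we do not cover is the case $m\ge3$ with degrees so uneven that Condition~\ref{cond:snr} fails. The original proof does not cover that case either. By Section~\ref{subsec:hub}, any proof for it would have to follow iterates that leave the neighborhood of the true subspace.

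\appendix

\section{Proof of the clustering result}

\subsection{Consequences of the assumptions}

Since $\sum d_k^2=1$, we have $\kappa_1\le\|G\|_F\le\|\cP\|_{\max}$. So $\gamma_n\|\theta\|^m\le\lambda\le\lambda_1\lesssim\|\theta\|^m$. With $a_{\min}=\min_ia_i\le n^{-1/2}$, assumption \eqref{c4} gives
\begin{equation}\label{eq:N}
\sqrt K\,N=o\bigl(\sqrt n\,a_{\min}\gamma_n\|\theta\|^m\bigr)=o\bigl(\gamma_n\|\theta\|^m\bigr).
\end{equation}
We record three consequences:
\begin{gather}
\lambda\lesssim nN\quad\text{and}\quad a_{\min}\ge n^{-3/2},\label{eq:poly}\\
\tmax\|\theta\|_1^{m-1}\ge\log n,\label{eq:deg}\\
\sqrt{\theta_i(K\tmax)^{m-1}\log n}+\delta^{m-1}\log n=o(a_i\lambda).\label{eq:row}
\end{gather}
The third term of $N$ is at least $\|\theta\|^m/n$, which with \eqref{eq:N} gives \eqref{eq:poly}. For \eqref{eq:deg}, note that $\tmax^{m-1}\|\theta\|_1\log n\le N^2=o(\|\theta\|^{2m})$ and $\|\theta\|^2\le\tmax\|\theta\|_1$.

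For \eqref{eq:row}, use $KN^2\ge n\tmin(K\tmax)^{m-1}\log n$ in \eqref{eq:N}, and multiply by $\theta_i/\tmin\le(a_i/a_{\min})^2$. This gives $\theta_i(K\tmax)^{m-1}\log n=o(a_i^2\lambda^2)$, which bounds the first term. Dividing by $a_i\lambda$ and using $\lambda\lesssim\|\theta\|^m$ bounds the second.

\subsection{Exactness of $k$-means}

\begin{lem}\label{lem:kmeans}
Suppose that points form $K$ groups of comparable sizes, that group $k$ lies within distance $r$ of a point $v_k$, and that $\|v_k-v_l\|\ge s$ for $k\ne l$. If $r=o(s)$, then every minimizer of the $k$-means objective with $K$ centers returns these groups.
\end{lem}

\begin{proof}
Fix a minimizer. Call a group \emph{far} if one of its points is at distance at least $s/4$ from every center. All its points are then at distance at least $s/5$ from every center. Let $f$ be the number of far groups.

Any other group uses only centers within $s/4+r<s/2$ of its $v_k$. These $K-f$ groups therefore use disjoint sets of centers, and at most $f$ of them use more than one. A group that uses one center costs at least as much as it does in the true partition, where each group costs at most $r^2$ times its size. So the cost of the minimizer exceeds that of the true partition by at least
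\[
f\,n_{\min}s^2/25-2f\,n_{\max}r^2,
\]
where $n_{\min}$ and $n_{\max}$ are the extreme group sizes. This forces $f=0$. Each group then has exactly one center of its own.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We apply Theorem~\ref{thm:hooi}. The sign of $\hat\xi_1$ does not affect the clustering. Since $\hat\Xi$ is a factor matrix and $\|F\|=o(1)$, the singular values of $O$ are $1+o(1)$. By \eqref{eq:N}, $\|O(:,1)-u_1\|=o(K^{-1/2})$, so \eqref{c3} gives $O(k,1)\asymp K^{-1/2}$ for all $k$. The points $v_k=O(k,:)/O(k,1)$ therefore satisfy
\[
\|v_k\|\lesssim\sqrt K,\qquad \|v_k-v_l\|\ge\sigma_K(O)\bigl(O(k,1)^{-2}+O(l,1)^{-2}\bigr)^{1/2}\gtrsim\sqrt K\quad(k\ne l).
\]
For $i\in\cV_k$ we have $(d_k/a_i)\hat\Xi(i,:)=O(k,:)+f$ with $\|f\|=o(K^{-1/2})$. Hence
\[
\Bigl\|\frac{\hat\Xi(i,:)}{\hat\xi_1(i)}-v_k\Bigr\|=\frac{\|f-f(1)v_k\|}{O(k,1)+f(1)}=o(\sqrt K).
\]
In particular no ratio vector reaches length $T$, and $(1,\hat r_i)=\hat\Xi(i,:)/\hat\xi_1(i)$. Lemma~\ref{lem:kmeans} gives $\mathcal L=0$. \qed

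\section{Proofs of concentration and contraction}

\subsection{Proof of Theorem~\ref{thm:conc}}

\paragraph{Reduction to signs.} For any matrix $M$ and any $X$ with rows of length at most $\rho$,
\begin{equation}\label{eq:groth}
\|MX\|_F\le\sqrt{\pi/2}\;\rho\max_{s\in\{\pm1\}^n}\|Ms\| .
\end{equation}
Indeed, let $g$ be a standard Gaussian vector and put $f_i=\sqrt{\pi/2}\,\|X(i,:)\|\operatorname{sign}(X(i,:)g)$. Then $\EE fg^\top=X$. The coordinates of $g$ are orthonormal in $L^2$, so Bessel's inequality gives $\|MX\|_F^2=\|\EE(Mf)g^\top\|_F^2\le\EE\|Mf\|^2$. Now \eqref{eq:groth} follows from $\|f\|_\infty\le\sqrt{\pi/2}\,\rho$ and convexity.

Apply \eqref{eq:groth} in the modes $3,\dots,m$, one after another. It then suffices to prove that the $n\times n$ matrix $W_s=\W[I_n,s_3,\dots,s_m]$ has norm $\lesssim\sqrt{nq}\log n$ for all sign vectors $s_3,\dots,s_m$. There is a set $\mathcal N$ of at most $9^n$ unit vectors such that $\|W_s\|\le2\max_{x,y\in\mathcal N}x^\top W_sy$ for every $s$ \cite[Section 4.4]{Ver}.

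Put $\tau=\sqrt{q/n}\ge1/n$. For $x,y\in\mathcal N$ and $\ell\ge1$, let
\[
I_\ell=\{i:2^{-\ell}<|x_i|\le2^{1-\ell}\},\qquad J_\ell=\{j:|y_j|>2^\ell\tau\}.
\]
Call $(i,j)$ \emph{heavy} if it lies in one of the disjoint rectangles $I_\ell\times J_\ell$, and \emph{light} otherwise. Only rectangles with $\ell\le\log_2n$ are nonempty. Heavy pairs have $|x_iy_j|>\tau$, and light pairs have $|x_iy_j|\le2\tau$.

\paragraph{Light pairs.} Their contribution to $x^\top W_sy$ has the form $\sum_e(A_e-p_e)c_e$. Here $|c_e|\lesssim\tau$ and $c_e^2\lesssim\sum_{i\ne j\in e}x_i^2y_j^2$, so $\sum_ep_ec_e^2\lesssim q$. There are at most $81^n2^{mn}$ triples $(x,y,s)$. Apply Bernstein's inequality with exponent a large multiple of $n$. Except with probability $e^{-n}$, all these contributions are $\lesssim\sqrt{nq}+n\tau=2\sqrt{nq}$.

\paragraph{Heavy pairs.} Let $B=\sum_eA_eY_e$ be the projected graph, where $Y_e$ is the adjacency matrix of the clique on $e$. We have $Y_e^2\preceq m^2\operatorname{diag}(\one_e)$ and $\sum_{e\ni i}p_e\le nq$. Since $nq\ge\log n$, Bernstein's inequality gives $\|B-\EE B\|\lesssim\sqrt{nq\log n}$. For every $s$, entry by entry,
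\[
|W_s|\le(m-2)!\,(B+\EE B)\le(m-2)!\,(B-\EE B+2q\one\one^\top).
\]
So the heavy contribution is at most $(m-2)!$ times
\[
\sum_{\ell\le\log_2n}\|B-\EE B\|\,\|x_{I_\ell}\|\,\|y_{J_\ell}\|+2q\sum_{i,j}\frac{x_i^2y_j^2}{\tau}
\le\sqrt{\log_2n}\,\|B-\EE B\|+2\sqrt{nq},
\]
by the Cauchy--Schwarz inequality. This is $\lesssim\sqrt{nq}\log n$. \qed

\subsection{Bounds on the noise}

Let $\cX$ be the set of $n\times K$ matrices with spectral norm at most $1$ and rows of length at most $2\delta$.

\begin{lem}\label{lem:noise}
For all $n\times K$ matrices $X_2,\dots,X_m$ of spectral norm at most $1$,
\begin{equation}\label{eq:diag}
\|\D[X_2,\dots,X_m](i,:)\|\lesssim N\Bigl(a_i+K^{-1}\sum_l\|X_l(i,:)\|\Bigr).
\end{equation}
Moreover, there is a deterministic sequence $\eta\to0$ such that, with probability $1-O(n^{-4})$, we have $\|\E[\Xi]\|\lesssim N$ and
\begin{equation}\label{eq:lip}
\|\E[X]-\E[X']\|_F\le\eta\lambda K^{-1/2}\|X-X'\|_F\qquad\text{for all }X,X'\in\cX .
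\end{equation}
\end{lem}

\begin{proof}
\emph{The diagonal.} For a unit vector $y$, view $(X_2\otimes\cdots\otimes X_m)y$ as an array $Y(i_2,\dots,i_m)$. We must bound the sum of $\theta_i\theta_{i_2}\cdots\theta_{i_m}|Y(i_2,\dots,i_m)|$ over the tuples $(i,i_2,\dots,i_m)$ with a repeated index. Fixing some of the indices $i_l$ leaves a slice of $Y$ whose Frobenius norm is at most the product of the corresponding $\|X_l(i_l,:)\|$. Apply Cauchy--Schwarz in the free indices. The tuples with $i_l=i$ contribute at most $\theta_i^2\|\theta\|^{m-2}\|X_l(i,:)\|$. Those with $i_l=i_{l'}$ contribute at most
\[
\theta_i\|\theta\|^{m-3}\sum_j\theta_j^2\|X_l(j,:)\|\,\|X_{l'}(j,:)\|\le a_iK\tmax^2\|\theta\|^{m-2}.
\]
This proves \eqref{eq:diag}. Summing squares over $i$ gives $\|\D[X_2,\dots,X_m]\|_F\lesssim N$.

\emph{The Lipschitz bound.} By telescoping and the symmetry of $\E$, it suffices to show that $\|\E[H,X_3,\dots,X_m]\|_F=o(\lambda/\sqrt K)$ when $\|H\|_F=1$ and $X_l\in\cX$. The part $\D$ contributes $O(N)$, which is enough by \eqref{eq:N}. For $\W$ and $m\ge3$, use Condition~\ref{cond:snr} and Theorem~\ref{thm:conc} with $q=\|\cP\|_{\max}\tmax^2\|\theta\|_1^{m-2}$. Here $nq\ge\log n$ by \eqref{eq:deg}. For $m=2$, Bernstein's inequality and \eqref{eq:deg} give $\|\W\|\lesssim\sqrt{\tmax\|\theta\|_1\log n}\le N$.

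\emph{The value at $\Xi$.} Write $\W[\Xi]=\sum_e(A_e-p_e)Y_e$. The matrix $Y_e$ is a sum of $m!$ matrices $M_\pi$, one for each ordering $(i_1,\dots,i_m)$ of $e$. The only nonzero row of $M_\pi$ is row $i_1$, which equals $\Xi(i_2,:)\otimes\cdots\otimes\Xi(i_m,:)$. Thus $b\lesssim\delta^{m-1}$.

We have $Y_eY_e^\top\preceq m!\sum_\pi M_\pi M_\pi^\top$, and similarly for $Y_e^\top Y_e$. Also $\sum_j\theta_j\Xi(j,:)^\top\Xi(j,:)\preceq\tmax I_K$. So the two variances are $\lesssim\tmax(K\tmax)^{m-1}$ and $\lesssim\|\theta\|_1\tmax^{m-1}$. By \eqref{c1}, $K\tmax^2\lesssim\|\theta\|^2\le\tmax\|\theta\|_1$, so both are $\lesssim K^{m-2}\tmax^{m-1}\|\theta\|_1$. Bernstein's inequality gives $\|\W[\Xi]\|\lesssim N$.
\end{proof}

\subsection{One step of the iteration}

This subsection is deterministic. By \eqref{eq:S} with $r=1$, every factor matrix $V$ with $\dist(V,\Xi)\le1/4$ is admissible.

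\begin{lem}\label{lem:step}
Let $V,V'$ be admissible, and put $U=\Reg(V)$ and $U'=\Reg(V')$. Let $\E,\E'$ be any tensors that satisfy \eqref{eq:lip}.
\begin{itemize}
\item[(a)] $\sigma_K(\Xi^\top U)\ge1/2$, $\ \|U(i,:)\|\le2\min\{\delta,\|V(i,:)\|\}$, and $\dist(U,U')\le3\dist(V,V')$.
\item[(b)] $\Phi_\E(V)=\Xi O+\E[U]\Gamma$ with $\|\Gamma\|\lesssim1/\lambda$ and $\|O\|\le1+o(1)$. Also $\dist(\Phi_\E(V),\Xi)\lesssim\eta$, so $\Phi_\E(V)$ is admissible.
\item[(c)] $\dist(\Phi_\E(V),\Phi_{\E'}(V'))\lesssim\eta\dist(V,V')+\|(\E-\E')[U']\|_F/\lambda$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Truncation multiplies the rows in $S$ by numbers in $[0,1]$. Hence $\|\widetilde V\|\le1$ and
\[
\sigma_K(\Xi^\top\widetilde V)\ge\sigma_K(\Xi^\top V)-\|\Xi_S\|\ge3/4-1/4=1/2.
\]
So $U=\widetilde VM$ for a matrix $M$ with singular values in $[1,2]$, which gives the first two claims. For the third, rotate $V$ so that $\|V'-V\|_F\le\dist(V,V')$. Truncation commutes with this rotation. It is also $1$-Lipschitz, because it projects each row on a ball. Therefore
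\[
\|(I-UU^\top)U'\|_F=\|(I-UU^\top)(\widetilde V'-\widetilde V)M'\|_F\le2\dist(V,V').
\]

(b) Put $Z=\E[U]$ and $B=\Q[U]+Z$. Since $U\in\cX$, taking $X'=0$ in \eqref{eq:lip} gives $\|Z\|_F\le\eta\lambda$. By \eqref{eq:signal} and (a), $\Q[U]$ has column space $\spn\Xi$ and $\sigma_K(\Q[U])\ge2^{1-m}\lambda$. Hence $\sigma_K(B)\gtrsim\lambda$. Now $\Phi_\E(V)=B\Gamma$, where $\Gamma$ holds the first $K$ right singular vectors of $B$ divided by their singular values. Define $O$ by $\Xi O=\Q[U]\Gamma$. The claims follow from $\|Z\Gamma\|_F\lesssim\eta$.

(c) Write $\epsilon=\dist(U,U')$, and rotate $U'$ so that $\|U'-U\|_F\le\epsilon$. This changes neither side of (c). Put $Z'=\E'[U']$, $B'=\Q[U']+Z'$ and
\[
L=\bigl((\Xi^\top U)^{-1}\Xi^\top U'\bigr)^\otimes .
\]
By \eqref{eq:signal}, $\Q[U']=\Q[U]L$. By (a), $\|L^{\pm1}\|\lesssim1$ and $\|L^{\pm1}-I\|\lesssim\epsilon$.

Split $B=B_1+B_2$, where $B_1$ is the best rank-$K$ approximation. Then $\|B_2\|_F\le\|Z\|_F\le\eta\lambda$. Consider
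\[
B^*=B_1L+B_2L^{-\top}.
\]
Its two terms have orthogonal column spaces. They also have orthogonal row spaces, because $(B_1L)(B_2L^{-\top})^\top=B_1B_2^\top=0$. Since $\sigma_K(B_1L)\gtrsim\lambda$ and $\|B_2L^{-\top}\|\lesssim\eta\lambda$, the first $K$ left singular vectors of $B^*$ span the same space as $\Phi_\E(V)$, and $\sigma_{K+1}(B^*)\lesssim\eta\lambda$. Finally,
\[
B'-B^*=B_2(L-L^{-\top})+Z(I-L)+(Z'-Z).
\]
By \eqref{eq:lip}, this has Frobenius norm $\lesssim\eta\lambda\epsilon+\|(\E-\E')[U']\|_F$. Wedin's theorem and (a) give (c).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hooi}}

Work on the event of Lemma~\ref{lem:noise}. Put $U_t=\Reg(V_t)$ and $Z_t=\E[U_t]$. By Lemma~\ref{lem:step}(b), every $V_t$ is admissible and
\begin{equation}\label{eq:repr}
V_{t+1}=\Xi O_t+Z_t\Gamma_t,\qquad\|\Gamma_t\|\lesssim1/\lambda,\qquad\|O_t\|\le1+o(1).
\end{equation}
Call $t$ \emph{late} if $t\ge\frac12\log n$. For late $t$, the factor $(C\eta)^t$ is smaller than any fixed power of $1/n$. Since $n\tmax/\|\theta\|\ge\sqrt n$, we have $t_{\max}\ge\log n$, so $t_{\max}-2$ is late. We prove the theorem with $O=O_t$ and $F=Z_t\Gamma_t$ for $t=t_{\max}-1$.

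\paragraph{The spectral norm.} By Lemma~\ref{lem:step}(a) and \eqref{eq:repr},
\[
\dist(U_{t+1},\Xi)\le3\dist(V_{t+1},\Xi)\lesssim\sqrt K\,\|Z_t\|/\lambda .
\]
Comparing $U_{t+1}$ with a rotation of $\Xi$ in \eqref{eq:lip} gives $\|Z_{t+1}\|\le CN+C\eta\|Z_t\|$. Also $\|Z_0\|\le\lambda\lesssim nN$ by \eqref{eq:poly}. So $\|Z_t\|\lesssim N$ for late $t$, which is the first claim.

\paragraph{The rows.} Fix a node $i$. Let $\E'$ be $\E$ with all entries that have an index $i$ set to zero. Then $\E'[X]=J\E[JX]$, where $J$ sets row $i$ to zero. So $\E'$ satisfies \eqref{eq:lip} whenever $\E$ does.

Whenever $\E'$ satisfies \eqref{eq:lip}, Lemma~\ref{lem:step} shows that $\Phi_{\E'}$ is a contraction of the compact set of subspaces $\{\dist(\cdot,\Xi)\le1/4\}$. In that case let $V'$ be a basis of its fixed subspace, chosen as a function of $\E'$. Otherwise let $V'=\Xi$. Put $U'=\Reg(V')\in\cX$. Thus $U'$ is defined on the whole probability space and is independent of the hyperedges that contain $i$. Row $i$ of $\E'[U']$ vanishes, so parts (a) and (b) of Lemma~\ref{lem:step} give $\|U'(i,:)\|\lesssim\|\Xi(i,:)\|\lesssim\sqrt Ka_i$.

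Conditionally on $\E'$, apply Bernstein's inequality to row $i$ of $\W[U']$, with
\[
b\lesssim\delta^{m-1},\qquad v\lesssim\theta_i\Bigl(\sum_j\theta_j\|U'(j,:)\|^2\Bigr)^{m-1}\le\theta_i(K\tmax)^{m-1}.
\]
By \eqref{eq:row} this row has length $o(a_i\lambda)$, except with probability $n^{-4}$. By \eqref{eq:diag}, row $i$ of $\D[U']$ has length $\lesssim a_iN$. Hence
\begin{equation}\label{eq:loo}
\|\E[U'](i,:)\|=o(a_i\lambda).
\end{equation}
We assume \eqref{eq:loo} for all $i$. The total failure probability is $O(n^{-3})\le n^{-2}$, and none of the events involves $V_0$ or $t$.

By \eqref{eq:loo} and \eqref{eq:lip},
\[
\|(\E-\E')[U']\|_F\le\|\E[U'](i,:)\|+\|\E[U']-\E[JU']\|_F=o(a_i\lambda).
\]
Lemma~\ref{lem:step}(c) now gives $\dist(V_{t+1},V')\le C\eta\dist(V_t,V')+o(a_i)$. Since $\dist(V_0,V')\le\sqrt{2n}$ and $a_i\ge n^{-3/2}$, we get $\dist(V_t,V')=o(a_i)$ for late $t$. Comparing $U_t$ with a rotation of $U'$ in \eqref{eq:lip}, and using \eqref{eq:loo} again, gives $\|Z_t(i,:)\|=o(a_i\lambda)$. This is the second claim.

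\paragraph{The leading vector.} Let $t=t_{\max}-1$. By the second claim at time $t-1$ and \eqref{eq:repr},
\[
\|V_t(i,:)\|\le(1+o(1))\|\Xi(i,:)\|<\delta .
\]
So the last truncation does nothing, and $U=U_t$ spans the leading left singular space of $\A[U_{t-1}]$.

Put $P=I-UU^\top$ and $M=\Q[I_n]$. Then $\|P\A[U_{t-1}]\|=\sigma_{K+1}(\A[U_{t-1}])\le\|Z_{t-1}\|$, and so $\|P\Q[U_{t-1}]\|\lesssim N$. By \eqref{eq:signal} and Lemma~\ref{lem:step}(a), it follows that $\|PM\|\lesssim N$ and $\|P\Xi\|\lesssim N/\lambda$.

We bound $\Delta=M-\Q[UU^\top]$ in two ways, each time changing one mode at a time. The symmetry of $\Q$ gives $\|\Delta\|_F\le m\|PM\|_F\lesssim\sqrt KN$. Formula \eqref{eq:signal} gives $\|\Delta\|\le m\lambda_1\|P\Xi\|\lesssim\lambda_1N/\lambda$. Multiplying these bounds and using \eqref{eq:N} yields $\|\Delta\|^2\lesssim\lambda_1N$.

Since $(UU^\top)^\otimes$ is an orthogonal projection, $MM^\top-\Q[U]\Q[U]^\top=\Delta\Delta^\top$. With $\|Z_t\|\lesssim N$, we obtain
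\[
\|\A[U]\A[U]^\top-MM^\top\|\lesssim\lambda_1N .
\]
The leading eigenvector of $MM^\top$ is $\Xi u_1$, and its gap is $\lambda_1^2-\lambda_2^2\ge\lambda_1\gamma_n\|\theta\|^m$. By the Davis--Kahan theorem, $\|\hat\xi_1-\Xi u_1\|\lesssim N/(\gamma_n\|\theta\|^m)$ for a suitable sign. The third claim follows from $O(:,1)=\Xi^\top(\hat\xi_1-F(:,1))$ and the first claim. \qed

\end{document}
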